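# WHAT IS THE EXACT COST OF VALIDATING A TEXT-UPDATE COMPOSITION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must be spent to decide whether a composition of $k$ text updates improves on its parent? Under degree-$r$ mean interactions, the answer was known up to constant factors when the candidates are the full composition and subsets of at most $r$ updates, each billed separately. We determine the leading constant in a larger model. Intermediate subset sizes are allowed, provided each costs at least as much as every smaller size. Executions on one task may share their cost, scores may be fractional, and the degree assumption may hold only approximately. At gap $\epsilon$ and error $\delta$, the minimax expected cost is $(1+O(\epsilon))\,\Gamma\,\mathrm{kl}(1-\delta,\delta)/8$, where $\Gamma$ is an explicit minimum over choices of subset sizes. The relative error is uniform in all other parameters. The lower bound uses a cascade of binary responses in which all executions on a task reveal only as much as the most informative one. Shared execution therefore leaves the worst-case leading constant unchanged. For arbitrary subset prices, we characterize the cost up to universal constants and show that the rate $\epsilon^{-2}\log(1/\delta)$ can fail.

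## 1 INTRODUCTION

A prompt optimizer has produced $k$ edits and merged them into one candidate. Running that candidate is expensive, while running a few of the edits is cheaper. Several variants may also share a retrieved context or an environment, so that running all of them on one task costs little more than running one. Which variants should be run to learn whether the merge helps, and how large will the bill be?

Anonymous (2026) studied this question for binary scores whose means have interaction degree $r$. In that model, subsets of size $j\le r$ cost $c_j$ and the full composition costs $c_F$. Their main theorem gives the minimax expected cost as

$$\Theta\big(\min\{A_c^2,c_F\}\,\epsilon^{-2}\log(1/\delta)\big),\qquad A_c=\sum_{j=1}^r|w_j|\sqrt{c_j},$$

for explicit extrapolation weights $w_j$. The explicit upper and lower bounds in the proof differ by a factor above 500. Sizes between $r$ and $k$ are excluded, and fractional scores and history-dependent costs are left open. We strengthen this theorem in three ways.

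**The exact constant, with intermediate sizes.** Theorem 2 determines the minimax cost within a factor $1+O(\epsilon)$, uniformly in $k$, $r$, $\delta$ and the prices. It covers intermediate sizes, fractional scores and approximate degree. Intermediate sizes can change the order of the cost: for fixed $r$, unit prices up to size $m$ reduce the local factor from $k^{2r}$ to $(k/m)^{2r}$.

**Why shared execution does not help in the worst case.** The price of a query may depend on which candidates have already been run on its task. The theorem holds even if only the most expensive execution on each task is billed. Independent responses cannot prove this, so we construct a dependent hard family.

**What happens at arbitrary prices.** Theorem 6 removes every condition on prices and allows a charged parent. Boundedness of the scores then becomes a source of information. The cost can diverge at a positive gap, or remain bounded as $\delta\to0$.

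**Related work.** We take shell interpolation, the price-weighted sampler and the use of an interpolating polynomial as a hard mean surface from Anonymous (2026). The allocation and its duality go back to Elfving (1952). The choice of extrapolation nodes is studied by Hoel & Levine (1964) and Dette et al. (2021), and Cortez et al. (2022) use similar interpolation in rollout experiments. Our stopping rule adapts the sequential test of Wald (1945). Chernoff (1959) and Vershinin et al. (2025) study sequential design as $\delta\to0$, the latter with unequal costs. Adusumilli (2022) shows that a fixed allocation with threshold stopping minimizes worst-case regret for two treatments in a diffusion limit. Reducing convex hypotheses to a hardest pair is an idea we take from Donoho (1994) and Goldenshluger et al. (2015). Cowen-Breen et al. (2026) price joint evaluations and obtain minimax estimators when the covariance is known; here the dependence is adversarial. Our cascade is a chain of degraded binary symmetric channels (Cover, 1972).

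## 2 A FIXED COMPOSITION AND THE PRICE OF ITS EVIDENCE

Fix $1\le r<k$. For $S\subseteq[k]$, let $C_S\in[0,1]$ be the score, on a random task, of the candidate built from the updates in $S$. Put

$$f(S)=\mathbb EC_S,\qquad \mu=f([k])-f(\varnothing).\tag{1}$$

For a known tolerance $\eta\ge0$, assume that some coefficients $a_I$ satisfy

$$\Big|f(S)-f(\varnothing)-\sum_{I\subseteq S,\ 1\le|I|\le r}a_I\Big|\le\eta\quad\text{for every }S.\tag{2}$$

The dependence among scores on one task is unrestricted.

A strategy adaptively queries pairs consisting of a task and a subset. It may randomize, open independent tasks and return to old ones. Task identifiers carry no information, and repeating a query reveals nothing new. The strategy is *correct* if, for every law satisfying (2) with $|\mu|\ge\epsilon$, it stops almost surely and returns the sign of $\mu$ with probability at least $1-\delta$. Throughout, $0<\epsilon<1/2$ and $0<\delta\le1/4$. We write

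$$L=\log(1/\delta),\qquad D_\delta=\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}.$$

**Shared execution.** A *tariff* assigns a price $\pi(\sigma)\in[0,\infty]$ to each sequence $\sigma$ of distinct subsets, with the empty sequence free. A run that executes $\sigma_t$ on task $t$ pays $\sum_t\pi(\sigma_t)$. The *effective price* of a subset is

$$c(S)=\min\{\pi(\sigma):S\text{ occurs in }\sigma\}.\tag{3}$$

Call $S$ *available* if $c(S)<\infty$. One score $C_S$ on a fresh task can be bought for $c(S)$, and every run satisfies

$$\text{cost}\ \ge\ \sum_t\max_{S\in\sigma_t}c(S).\tag{4}$$

Separate billing adds the prices along $\sigma$. Complete sharing charges their maximum and gives equality in (4).

Let $\mathcal C^*$ be the infimum, over correct strategies, of the worst expected cost among laws satisfying (2) with $|\mu|\ge\epsilon$. It is infinite if no correct strategy exists. All our lower bounds use binary laws, so the results also hold when scores are required to be binary.

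Table 1: Scope and precision of the cost theorems.

| | Anonymous (2026) | Theorem 2 | Theorem 6(a) |
|---|---|---|---|
| Scores | Binary | $[0,1]$ | $[0,1]$ |
| Degree tolerance | $\eta=0$ | Any $\eta$ | Any $\eta$ |
| Candidates | Sizes $\le r$ and $k$ | All sizes, regular prices | Any subsets and prices |
| Billing on one task | Separate | Any tariff | Any tariff |
| Precision | Universal constants | $1+O(\epsilon)$ | Universal constants |

**Centered responses.** Let $u=2f-1$, and define

$$U=\{2f-1:\ f\text{ takes values in }[0,1],\text{ satisfies (2), and has }\mu\ge\epsilon\}.\tag{5}$$

This set is nonempty, compact and convex. The negative hypothesis is $-U$, because (2) is invariant under $f\mapsto1-f$. Our strategies round each observed score to a random sign $X_S$, equal to $+1$ with probability $C_S$. Thus $\mathbb EX_S=u(S)$.

## 3 INTERMEDIATE SIZES REDUCE NOISE AMPLIFICATION

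Call $b_1,\dots,b_{k-1}\in(0,\infty]$ *regular* if $b_1,\dots,b_r$ are finite and $b_j\ge\max_{i<j}b_i$ whenever $r<j<k$. A tariff has *regular prices* if $c(S)=c_{|S|}$, where $c_0=0$, the sequence $c_1,\dots,c_{k-1}$ is regular, and $c_k\in(0,\infty]$. The earlier model has regular prices, with $c_j=\infty$ for $r<j<k$.

Let $\mathcal J$ consist of the $r$-element sets of available sizes in $\{1,\dots,k-1\}$. For $J\in\mathcal J$, define

$$w_j^J=\frac kj\prod_{i\in J\setminus\{j\}}\frac{k-i}{j-i},\qquad A_J=\sum_{j\in J}|w_j^J|\sqrt{c_j},\qquad \Lambda_J=1+\sum_{j\in J}|w_j^J|.\tag{6}$$

If $m_j$ is the average of $f(S)-f(\varnothing)$ over subsets of size $j$, interpolation gives

$$\Big|\mu-\sum_{j\in J}w_j^Jm_j\Big|\le\eta\Lambda_J.\tag{7}$$

A matching lower bound needs a polynomial that is small at cheap sizes and also defines valid probabilities at every size. Regularity supplies one.

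**Proposition 1 (A bounded extremal polynomial).** *Let $b$ be regular and finite exactly at the available sizes. Put $M=\min_{J\in\mathcal J}\sum_{j\in J}|w_j^J|b_j$. Some polynomial $P$ of degree at most $r$ satisfies*

$$P(0)=0,\qquad P(k)=M,\qquad |P(j)|\le\min\{b_j,M\}\quad(1\le j<k).$$

*Moreover, $b_j\le M$ for every $j$ in any minimizing $J$.*

Appendix A proves (7) and the proposition.

**Scale.** Take $k=8$, $r=2$ and unit prices for sizes one to four. The sizes $\{1,2\}$ give $A_J=76$. The best choice is $\{2,4\}$, with weights $(-8,6)$ and $A_J=14$. The local cost factor falls from $5776$ to $196$.

## 4 WHAT IS THE EXACT VALIDATION COST?

With the minimum of an empty set taken to be infinite, define

$$\Gamma=\min\left\{\frac{c_k}{\epsilon^2},\ \min_{J\in\mathcal J:\ \eta\Lambda_J<\epsilon}\frac{A_J^2}{(\epsilon-\eta\Lambda_J)^2}\right\}.\tag{8}$$

**Theorem 2 (Sharp minimax cost).** *For every tariff with regular prices, and all $k,r,\eta,\epsilon,\delta$ as in Section 2,*

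$$(1-2\epsilon)^2\,\frac{\Gamma D_\delta}{8}\ \le\ \mathcal C^*\ \le\ (1+40\epsilon)^2\,\frac{\Gamma D_\delta}{8}.\tag{9}$$

*The upper bound uses fresh tasks and a fixed sampling distribution. Besides parent scores, it uses either full scores or scores from $r$ subset sizes.*

In the model of Anonymous (2026), this reads

$$\mathcal C^*=(1+O(\epsilon))\,\frac{\min\{A_c^2,c_F\}}{8\epsilon^2}\,\mathrm{kl}(1-\delta,\delta).$$

Their Proposition 3 establishes the boundary $c_F=A_c^2$ among fixed linear designs. By (9), the same boundary governs all adaptive strategies to leading order. The theorem follows from two bounds that hold for every tariff.

**Attaining the constant.**

**Lemma 3 (Sequential test).** *Let $v$ be supported on available subsets, with $\sum_S|v_S|\sqrt{c(S)}=1$. Suppose that $\sum_Sv_Su(S)\ge\rho>0$ for all $u\in U$, and that $\rho\sqrt{c(S)}\le\tau$ on the support of $v$. Then*

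$$\mathcal C^*\le(1+20\tau)^2\,\frac{D_\delta}{2\rho^2}.$$

The test draws $S$ with probability proportional to $|v_S|/\sqrt{c(S)}$ and adds

$$\xi=2\rho\sqrt{c(S)}\,\operatorname{sign}(v_S)X_S\tag{10}$$

to a running sum. It stops when the sum leaves a symmetric interval. Rounding to signs makes $\mathbb E\xi^2$ the same for every law, which lets us control both the error and the stopping time over the whole class (Appendix B).

**A hard family for shared execution.**

**Lemma 4 (Cascade bound).** *Let $\rho>0$ and $\tau<1$. If some $u\in U$ satisfies $|u(S)|\le\min\{\rho\sqrt{c(S)},\tau\}$ for every available $S$, then*

$$\mathcal C^*\ge(1-\tau)^2\,\frac{D_\delta}{2\rho^2}.$$

With independent responses, running all $k$ singletons for the price of one would multiply the information by $k$. We instead order candidates by $|u(S)|$ and make each response, up to a known sign, a noisy copy of the preceding one. Only the largest level revealed on a task then enters the likelihood. Moving from level $\alpha$ to level $\beta$ yields at most $2(\beta^2-\alpha^2)/(1-\tau)^2$ units of KL information, whatever has been observed. These increments telescope, and (4) pays for their sum (Appendix C).

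Appendix D uses Proposition 1 to apply both lemmas with $\rho=2/\sqrt\Gamma$ and $\tau=2\epsilon$. The same constructions determine the budget needed when spending is capped on every run.

**Proposition 5 (Hard spending cap).** *Assume regular prices and $\Gamma<\infty$. Let $\mathcal B^*$ be the infimum of budgets that some correct strategy never exceeds. Let $z_\delta$ be the upper $\delta$-quantile of the standard normal law. For fixed $\delta$, as $\epsilon\to0$,*

$$\mathcal B^*=(1+o(1))\,\Gamma z_\delta^2/4,$$

*uniformly in $k$, $r$, $\eta$ and the tariff.*

At $\delta=0.05$, the limiting ratio $\mathcal B^*/\mathcal C^*$ is about $2.04$.

**How fast prices must grow.** Suppose $\eta=0$ and the regular prices are nondecreasing. Appendix A.3 shows that

$$\min_{r\le m\le k}c_m(k/m)^{2r}\ \le\ \epsilon^2\Gamma\ \le\ (4e)^{2r}\min_{r\le m\le k}c_m(k/m)^{2r}.\tag{11}$$

For $c_j=j^\gamma$ with $0\le\gamma\le2r$, full execution therefore attains $\Gamma$ for every $k$, although all intermediate sizes are available. For fixed $r$ and $\gamma>2r$, local execution has the smaller factor once $k$ is large.

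## 5 IRREGULAR PRICES CHANGE THE RATE

Now allow any tariff. Prices may differ within a size, decrease with size, or be positive for the parent. For $0<|\theta|\le1$, let $n_\delta(\theta)$ be the least integer $n\ge1$ with $(1-\theta^2)^n\le\delta$. Define

$$R=\sup_{u\in U}\ \min_{S:\,u(S)\ne0}c(S)\,n_\delta(u(S)).\tag{12}$$

Up to constants, the inner minimum is the cost of telling $u$ from $-u$ by repeating one well-chosen query. Also let $\rho_*$ be the least $\rho\ge0$ for which some $u\in U$ satisfies $|u(S)|\le\rho\sqrt{c(S)}$ on all available subsets. Set $\rho_*=\infty$ if there is none.

**Theorem 6 (Arbitrary prices).** *The following hold for every tariff.*

*(a) $R/800\le\mathcal C^*\le1000R$.*

*(b) Suppose $0<\rho_*<\infty$. Put $\tau=\rho_*\sqrt{c_{\max}}$, where $c_{\max}$ is the largest finite effective price. Then*

$$(1-\tau)_+^2\,\frac{D_\delta}{2\rho_*^2}\le\mathcal C^*\le(1+20\tau)^2\,\frac{D_\delta}{2\rho_*^2}.$$

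Part (b) gives the exact leading constant as $\tau\to0$. Part (a) also covers expensive queries with nearly deterministic answers. The proof, in Appendix E, uses only that the hypotheses are $U$ and $-U$ for a compact convex set $U$ not containing zero.

**Leave-one-out validation has a threshold.** Let $r=2$, $\eta=0$, and let $k\ge20$ be even. Make the parent free, charge one for subsets of size $k-1$, and make all other subsets unavailable. The available means do not identify $\mu$, so Elfving's design factor is infinite. Nevertheless, with $\epsilon_0=2/(k-2)$,

$$\mathcal C^*=\begin{cases}\infty,&0<\epsilon\le\epsilon_0,\\[2pt] \Theta\big((\epsilon-\epsilon_0)^{-2}\log(1/\delta)\big),&\epsilon_0<\epsilon\le1/8.\end{cases}\tag{13}$$

**The confidence factor can disappear.** In the same example, make size $k-1$ free and offer size $k/2$ at price one. At $\epsilon=\epsilon_0$, we have $R=1$ for every $\delta$. Appendix E.4 verifies both examples.

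## 6 DISCUSSION AND CONCLUSION

For regular prices, the single number $\Gamma$ determines the leading cost of validation. It selects the subset sizes, accounts for error in the degree model and decides between local and full execution. Adaptive choice of candidates, task reuse and shared billing improve the worst-case cost by at most a factor $1+O(\epsilon)$ over a fixed sampler at the effective prices. For general prices, the hardest pair of opposite mean surfaces determines the cost up to universal constants.

**Limitations and future work.** These are worst-case results, and favorable dependence can make sharing valuable on a particular system. The tariff covers history within a task, but excludes discounts across tasks and prices that depend on outcomes. The constant in Theorem 2 is approached using many free parent scores; Theorem 6 applies when these are charged. We do not determine the leading constant for irregular prices when $\tau$ is large.

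## A INTERPOLATION WITH A CHOICE OF SIZES

### A.1 Approximate extrapolation

Let $\mathcal P$ be the space of polynomials of degree at most $r$ that vanish at zero. For $j\in J$, put

$$\ell_j(t)=\frac tj\prod_{i\in J\setminus\{j\}}\frac{t-i}{j-i}.$$

Every $P\in\mathcal P$ equals $\sum_{j\in J}P(j)\ell_j$, and $\ell_j(k)=w_j^J\ne0$. Averaging (2) over subsets of size $j$ shows that $m_j$ is within $\eta$ of

$$p(j)=\sum_{1\le|I|\le r}a_I\binom j{|I|}\Big/\binom k{|I|}.$$

Since $p\in\mathcal P$ and $m_k=\mu$, the identity $p(k)=\sum_jw_j^Jp(j)$ proves (7).

### A.2 Proof of Proposition 1

Maximize $P(k)$ over $P\in\mathcal P$ subject to $|P(j)|\le b_j$ for $1\le j<k$. This linear program is feasible, and it is bounded because $b_1,\dots,b_r$ are finite.

Its dual minimizes $\sum_j|v_j|b_j$ over weights on available sizes satisfying $\sum_jv_jP(j)=P(k)$ for all $P\in\mathcal P$. There are $r$ equality constraints, so some optimal solution is supported inside a set $J\in\mathcal J$. Taking $P=\ell_j$ gives $v_j=w_j^J$. The common value of the programs is therefore $M$.

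Let $P$ be a maximizer and $J$ any minimizing set. Equality holds in

$$M=\sum_{j\in J}w_j^JP(j)\le\sum_{j\in J}|w_j^J|b_j,$$

so $P(j)=\operatorname{sign}(w_j^J)b_j$ on $J$. Put $m=\max J$. For $t\ge m$, we have $P(t)=\sum_{j\in J}b_j|\ell_j(t)|$, which is nonnegative and nondecreasing. Hence $0\le P\le M$ on $[m,k]$, and $b_m=P(m)\le M$.

If $m>r$, regularity gives $b_j\le b_m\le M$ for every $j\le m$. If $m=r$, then $J=\{1,\dots,r\}$ and $|w_j^J|=\binom kj\binom{k-j-1}{r-j}\ge1$, so again $b_j\le M$ for every $j\le m$. Both assertions follow. ∎

### A.3 Proof of (11)

Apply interpolation to $\binom tr$, and use $\binom jr/\binom kr\le(j/k)^r$. This gives

$$1\le\sum_{j\in J,\ j\ge r}|w_j^J|(j/k)^r\le A_J\max_{r\le j<k}\frac{(j/k)^r}{\sqrt{c_j}},$$

which proves the lower bound.

For the upper bound, $m=k$ is immediate. For an available size $m$ with $r\le m<k$, set $d=\lfloor m/r\rfloor\ge m/(2r)$ and $J=\{d,2d,\dots,rd\}$. Then $|w_{id}^J|\le(k/d)^r/(i!(r-i)!)$, so

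$$A_J\le\sqrt{c_m}\,(2k/d)^r/r!\le\sqrt{c_m}\,(4ek/m)^r.\qquad∎$$

## B THE SEQUENTIAL TEST

We prove Lemma 3. First assume that $\tau\le1/8$ and that prices on the support of $v$ are positive.

### B.1 Sampling and stopping

Put $\bar c=(\sum_S|v_S|/\sqrt{c(S)})^{-1}$. At each step, draw $S$ with probability $\bar c|v_S|/\sqrt{c(S)}$ and observe it on a fresh task. The mean price is $\bar c$. By symmetry it suffices to consider $u\in U$. With $\kappa=2\rho^2\bar c$ and $b=2\tau\le1/4$, the increments (10) satisfy

$$\mathbb E\xi=x\kappa\ \text{ for some }x\ge1,\qquad\mathbb E\xi^2=2\kappa,\qquad|\xi|\le b.\tag{14}$$

Let $h_0=\log((1-\delta)/\delta)\ge\log3$ and $h=(1+b/3)h_0+b$. Stop at the first time $N$ when the sum has absolute value at least $h$, and return its sign. Positive drift and bounded increments give $\mathbb EN<\infty$. Let $p$ be the probability of exiting below. We will use

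$$h\le(1+5b/4)h_0,\qquad D_\delta=h_0\tanh(h_0/2)\ge h_0/2\ge1/2,$$

together with the Taylor bounds

$$1-y+\frac{y^2}2\Big(1-\frac{|y|}3\Big)\le e^{-y}\le1-y+\frac{y^2}{2(1-|y|/3)}\qquad(|y|<3).\tag{15}$$

### B.2 Error probability

Take $\lambda=1/(1+b/3)$, so that $1-\lambda b/3=\lambda$. By (14) and (15), $\mathbb Ee^{-\lambda\xi}\le1-\lambda(x-1)\kappa\le1$. Write $\beta=\lambda b$ and $A=\lambda h=h_0+\beta$. Optional stopping gives $pe^A+(1-p)e^{-A-\beta}\le1$. Therefore

$$p\le\frac{1-e^{-A-\beta}}{e^A-e^{-A}}\le\frac{1+\beta/(e^A-1)}{1+e^A}\le\delta\,\frac{1+\beta/2}{1+3\beta/4}\le\delta.$$

Here we used $e^A\ge3$ and $1+e^A\ge(1+(1-\delta)\beta)/\delta$.

### B.3 Expected cost

Wald's identity gives

$$x\kappa\,\mathbb EN\le h(1-2p)+b.\tag{16}$$

If $x\ge2$, then $\kappa\mathbb EN\le(h+b)/2\le(1+3b)D_\delta$.

If $1\le x\le2$, take instead $\lambda=x(1+2b)\le3$. The lower bound in (15) yields

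$$\mathbb Ee^{-\lambda\xi}\ge1+\lambda x\kappa\,[(1+2b)(1-b)-1]\ge1.$$

Now put $A=\lambda h\ge h_0$ and $\beta=\lambda b\le3b$. The stopped exponential is a bounded submartingale, so $pe^{A+\beta}+(1-p)e^{-A}\ge1$. Since $e^\beta-1\le3\beta/2$ and $e^{-2A}\le1/9$,

$$p\ge\frac1{1+e^A}\left(1+\frac{e^\beta-1}{1-e^{-2A}}\right)^{-1}\ge\frac{1-6b}{1+e^A}.$$

Concavity of $\tanh$ on $[0,\infty)$ now gives

$$1-2p\le\tanh(A/2)+3b\le AD_\delta/h_0^2+3b.$$

Substituting in (16),

$$\frac{\kappa\,\mathbb EN}{D_\delta}\le(1+2b)(1+5b/4)^2+6b(1+5b/4)+2b\le1+17b.$$

The last inequality holds at $b=0$ and $b=1/4$, and hence between them by convexity. In both cases, a second use of Wald's identity bounds the expected cost by

$$\bar c\,\mathbb EN\le(1+34\tau)\,\frac{D_\delta}{2\rho^2}.$$

### B.4 Removing the two assumptions

If $\tau>1/8$, apply the result with $\rho/(8\tau)$ in place of $\rho$ and $1/8$ in place of $\tau$. The factor $1+34\tau$ becomes $336\tau^2$. Both are at most $(1+20\tau)^2$.

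If some supported subsets are free, give them a fictitious price $\gamma>0$ with $\rho\sqrt\gamma\le\tau$. Renormalizing divides $v$ and $\rho$ by $1+O(\sqrt\gamma)$, and the true cost is at most the fictitious cost. Let $\gamma\downarrow0$. ∎

## C THE CASCADE AND ITS INFORMATION BOUNDS

### C.1 A joint binary response law

Fix $u\in U$. List the distinct values of $|u(S)|$, called *levels*, in decreasing order. For $s\in\{-1,0,1\}$, define a law $\mathbb P_s$ on each task as follows. At the largest level $\theta$, draw a sign $Y_\theta$ with mean $s\theta$. From a level $\beta$ to the next level $\alpha$, multiply by an independent sign with mean $\alpha/\beta$. Taking $\operatorname{sign}(0)=1$, set

$$C_S=\tfrac12\big(1+\operatorname{sign}(u(S))\,Y_{|u(S)|}\big).$$

The centered mean surface is $su$. Thus $\mathbb P_+$ and $\mathbb P_-$ belong to the two hypotheses.

After any finite number of queries, let $\theta_t$ be the largest level revealed on task $t$, and let $y_t=\theta_tY_{\theta_t}$. Both are zero on an unopened task. Given $Y_{\theta_t}$, the lower levels have a law that does not depend on $s$. Once private randomness is fixed, a transcript's probability is the product over tasks of the probabilities of the revealed patterns. Consequently, the likelihood ratio of an adaptive transcript is

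$$\frac{d\mathbb P_s}{d\mathbb P_0}=\prod_t(1+sy_t).\tag{17}$$

### C.2 Information under adaptive task reuse

**Lemma 7.** *Let $K_n$ be the KL divergence of $\mathbb P_+$ from $\mathbb P_-$ on the transcript of at most $n$ queries. If every level that may be queried is at most $\tau<1$, then*

$$K_n\le\frac2{(1-\tau)^2}\,\mathbb E_+\sum_t\theta_t^2,\qquad K_n\le5\,\mathbb E_+\sum_t\psi(\theta_t),\tag{18}$$

*where $\psi(\theta)=-\log(1-\theta^2)$.*

*Proof.* A query changes (17) only if it raises its task's largest level, say from $\alpha$ to $\beta$. Let $y$ and $y'$ be the values of $y_t$ before and after the query.

Under $\mathbb P_0$, the sign $Y_\beta$ is uniform. The product of the noise signs between levels $\beta$ and $\alpha$ is therefore independent of $Y_\alpha$ and of all lower levels, and it has mean $\alpha/\beta$. Hence $\mathbb E_0[y'\mid\text{past}]=y$. This also holds on a fresh task. Using (17), $y'^2=\beta^2$ and $y^2=\alpha^2$, we obtain

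$$\mathbb E_+[y'\mid\text{past}]=\frac{y+\beta^2}{1+y}=y+\frac{\beta^2-\alpha^2}{1+y}.\tag{19}$$

The task contributes $2\operatorname{artanh}(y)=2a(\alpha)y$ to $\log(d\mathbb P_+/d\mathbb P_-)$, where $a(\theta)=\sum_{i\ge0}\theta^{2i}/(2i+1)$. Termwise comparison gives

$$a(\beta)\le\frac1{1-\tau^2},\qquad0\le a(\beta)-a(\alpha)\le\frac{\beta^2-\alpha^2}{1-\tau^2}.$$

By (19), the conditional mean increment of this contribution is

$$2a(\beta)\frac{\beta^2-\alpha^2}{1+y}+2y\,[a(\beta)-a(\alpha)]\le\frac{2(\beta^2-\alpha^2)}{1-\tau^2}\Big(\frac1{1-\tau}+\tau\Big)\le\frac{2(\beta^2-\alpha^2)}{(1-\tau)^2}.$$

Summing over queries proves the first inequality.

For the second, note that

$$2\operatorname{artanh}(y_t)=2\log(1+y_t)+\psi(\theta_t)\le2y_t+\psi(\theta_t).$$

The drift in (19) is at most $2(\beta^2-\alpha^2)/(1-\alpha^2)\le2[\psi(\beta)-\psi(\alpha)]$. Thus $\mathbb E_+\sum_ty_t\le2\,\mathbb E_+\sum_t\psi(\theta_t)$, and the claim follows. ∎

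### C.3 Proof of Lemma 4

We need only consider correct strategies of finite worst-case cost, and may assume that they query only available subsets. By (4), $\sum_t\theta_t^2\le\rho^2\cdot\text{cost}$.

Apply data processing to the event that the strategy returns a positive sign within $n$ queries. Let $n\to\infty$, and use lower semicontinuity of the binary KL divergence. The first bound in (18) gives

$$D_\delta\le\frac{2\rho^2}{(1-\tau)^2}\,\mathbb E_+[\text{cost}].\qquad∎$$

## D COMPLETE COST BOUNDS FOR REGULAR PRICES

### D.1 Lower bound in Theorem 2

Suppose $\Gamma<\infty$, and set $b_j=\sqrt{c_j/\Gamma}+\eta$. This sequence is regular. By (8), every $J\in\mathcal J$ satisfies $A_J/\sqrt\Gamma\ge\epsilon-\eta\Lambda_J$. Hence

$$\sum_{j\in J}|w_j^J|b_j=\frac{A_J}{\sqrt\Gamma}+\eta(\Lambda_J-1)\ge\epsilon-\eta.\tag{20}$$

Take $P$ and $M$ from Proposition 1, and put $Q=(\epsilon-\eta)_+P/M$. Since $M\ge(\epsilon-\eta)_+$,

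$$|Q(j)|\le\min\{b_j,(\epsilon-\eta)_+\}\qquad(1\le j<k).$$

Define $u([k])=2\epsilon$. For $|S|=j<k$, define

$$u(S)=2\operatorname{sign}(Q(j))\,(|Q(j)|-\eta)_+.$$

Then $u(\varnothing)=0$, and $u(S)/2$ is within $\eta$ of $Q(|S|)$ for every $S$. Expanding $Q$ in the basis $\binom t1,\dots,\binom tr$ verifies (2), with coefficients depending only on $|I|$. Thus $u\in U$, and

$$|u(S)|\le\min\big\{2\sqrt{c(S)/\Gamma},\ 2\epsilon\big\}.\tag{21}$$

At $S=[k]$, this uses $\Gamma\le c_k/\epsilon^2$. Lemma 4 gives the lower bound in (9). If $\Gamma=\infty$, the same argument applies with any positive finite number in its place, so $\mathcal C^*=\infty$.

### D.2 Upper bound in Theorem 2

Assume $\Gamma<\infty$. We verify the hypotheses of Lemma 3 with $\rho=2/\sqrt\Gamma$ and $\tau=2\epsilon$.

If $\Gamma=c_k/\epsilon^2$, take $v_{[k]}=-v_\varnothing=1/\sqrt{c_k}$ and all other weights zero. Then $\sum_Sv_Su(S)=2\mu/\sqrt{c_k}\ge\rho$ on $U$, and $\rho\sqrt{c_k}=2\epsilon$.

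Otherwise, let $J$ attain (8). Set

$$v_S=\frac{w_j^J}{A_J\binom kj}\quad(|S|=j\in J),\qquad v_\varnothing=-\frac1{A_J}\sum_{j\in J}w_j^J,$$

with all other weights zero. The normalization holds because the parent is free. By (7),

$$\sum_Sv_Su(S)=\frac2{A_J}\sum_{j\in J}w_j^Jm_j\ge\frac{2(\epsilon-\eta\Lambda_J)}{A_J}=\rho\qquad(u\in U).$$

This $J$ gives equality in (20). It is therefore a minimizing set in Proposition 1, with $M=\epsilon-\eta$. Hence $\rho\sqrt{c_j}\le2b_j\le2\epsilon$ on $J$, as required. ∎

### D.3 Proof of Proposition 5

Put $\rho=2/\sqrt\Gamma$. We show that $\rho^2\mathcal B^*\to z_\delta^2$ along any sequence of problems with $\epsilon\to0$. Let $\Phi$ be the standard normal distribution function.

We use the following form of the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1). If the increments of mean-zero martingales are uniformly bounded by numbers tending to zero, and their total conditional variances converge in probability to a constant $V$, then their terminal values converge in law to $\mathcal N(0,V)$.

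*Lower bound.* Suppose correct strategies never spend more than $V/\rho^2$, for a fixed $V>0$. Use the cascade built from (21), so that $\sum_t\theta_t^2\le V$. Truncate each strategy after a deterministic number of queries, large enough that its errors under $\mathbb P_\pm$ increase by at most $\epsilon$. For the analysis only, append full queries on fresh tasks until $\sum_t\theta_t^2\in[V,V+4\epsilon^2]$.

By the proof of Lemma 7, $H=\sum_ty_t$ evolves as a $\mathbb P_0$-martingale. Its increments are at most $4\epsilon$ in absolute value, and its conditional variances sum to $\sum_t\theta_t^2$. Thus $H$ converges in law to $H_\infty\sim\mathcal N(0,V)$. Equation (17) gives

$$\log(d\mathbb P_\pm/d\mathbb P_0)=\pm H-V/2+o(1),$$

with a uniform remainder. The sum of the two errors is at least

$$\mathbb E_0\min_{s=\pm1}\frac{d\mathbb P_s}{d\mathbb P_0}\ \longrightarrow\ \mathbb Ee^{-|H_\infty|-V/2}=2\Phi(-\sqrt V).$$

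Correctness forces $V\ge z_\delta^2$.

*Upper bound.* Fix $V'>V>z_\delta^2$. Use the weights of D.2 and the increments of B.1. Choose the fictitious parent price so small that $\rho$ changes by a factor $1+o(1)$. Take $n=\lceil2V/\kappa\rceil$ steps and return the sign of the sum.

Since $\kappa\le8\epsilon^2$, under any law in the positive hypothesis the sum has mean at least $2V$ and variance at most $4V+o(1)$. Its independent summands are bounded by $4\epsilon$. Apply the central limit theorem along subsequences on which the variance converges. The limiting error is at most $\Phi(-\sqrt V)<\delta$. This is uniform because the sequence of laws was arbitrary, and the negative hypothesis is symmetric.

After multiplication by $\rho^2$, the total fictitious price has mean $V+o(1)$ and variance $O(\epsilon^2)$. Aborting before it exceeds $V'$ adds only $o(1)$ to the error. Let $V'\downarrow z_\delta^2$. ∎

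## E COMPLETE COST BOUNDS FOR ARBITRARY PRICES

### E.1 Lower bound in Theorem 6(a)

Fix $u\in U$ and $0<R'<\infty$ such that $c(S)n_\delta(u(S))\ge R'$ whenever $u(S)\ne0$. If $c(S)<R'$ and $u(S)\ne0$, then $n=n_\delta(u(S))\ge2$. Minimality of $n$ gives

$$\psi(u(S))<\frac L{n-1}\le\frac{2Lc(S)}{R'}.$$

The bound $\psi(u(S))\le2Lc(S)/R'$ also holds when $u(S)=0$.

Suppose a correct strategy has expected cost at most $R'/800$ under the cascade law $\mathbb P_+$. Abort it just before the right side of (4) would exceed $R'/100$. All queried levels are then below one, and $\sum_t\psi(\theta_t)\le L/50$. By (18), $K_n\le L/10$ for every $n$.

Markov's inequality bounds the abort probability under $\mathbb P_+$ by $1/8$. A positive answer without an abort therefore has probability at least $5/8$ under $\mathbb P_+$, and at most $\delta$ under $\mathbb P_-$. Data processing, as in C.3, gives the contradiction

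$$L/10\ge\mathrm{kl}(5/8,\delta)\ge5L/8-\log2\ge L/8.$$

Taking the supremum over $u$ and $R'$ proves the bound.

### E.2 Upper bound in Theorem 6(a)

Assume $R<\infty$. We use the following Chernoff bound twice: among $n$ independent events, each of probability at most $p\le1/2$, at least half occur with probability at most $(4p(1-p))^{n/2}$.

**A separating inequality.** Consider only subsets with $c(S)\le R$. Put $N_S=\lfloor R/c(S)\rfloor+1$ if $c(S)>0$, and $N_S=N_0$ otherwise, for an integer $N_0$ chosen below. Then $c(S)N_S\le2R$. Define

$$x_S=L/N_S,\qquad t_S=\sqrt{1-e^{-x_S}}.$$

By (12), each $u\in U$ satisfies $|u(S)|>t_S$ for some such $S$, once $N_0$ is large. These conditions are open and become weaker as $N_0$ grows. By compactness, one $N_0$ works for all of $U$.

Strictly separate $U$ from the closed convex set defined by the constraints $|u(S)|\le t_S$. This gives weights $v_S\ge0$ and signs $e_S$, supported on the subsets under consideration, with

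$$\sum_Sv_Se_Su(S)>\sum_Sv_St_S\qquad(u\in U).\tag{22}$$

Call $S$ *weak* if $x_S<8$ and *strong* otherwise. Put

$$F(u)=\sum_{\text{weak}}v_Se_Su(S),\qquad T=\sum_{\text{weak}}v_St_S.$$

**Stage one: estimate $F$ within $T$.** If $T=0$, then $F=0$ and we take $\widehat F=0$. Otherwise, put $K=\sum_{\text{weak}}v_S/t_S\ge T$. Draw a weak $S$ with probability $v_S/(Kt_S)$, and record $W=Kt_Se_SX_S$ on a fresh task.

For weak subsets, $t_S^2\ge x_S/(1+x_S)\ge x_S/9$, so $c(S)\le18Rt_S^2/L$. Therefore

$$\mathbb EW=F(u),\qquad\mathbb EW^2=KT,\qquad\mathbb E[\text{price}]\le\frac{18RT}{LK}.$$

By Chebyshev's inequality, an average of $\lceil8K/T\rceil\le9K/T$ draws misses $F(u)$ by more than $T$ with probability at most $1/8$. Let $\widehat F$ be the median of $g$ independent averages, where $g$ is the least odd integer at least $4L$. Then $g\le6L$, and the failure probability is at most $(7/16)^{2L}\le\delta/2$. The expected cost is at most $972R$.

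Define $U_\pm=\{u\in\pm U:|F(u)-\widehat F|\le T\}$. If exactly one is nonempty, return its sign. If both are empty, return either sign. On the success event, the true surface lies in the set of its own sign, so these rules make no error.

**Stage two: both sets are nonempty.** For any $u\in U_+$ and $u'\in U_-$, convexity gives $\bar u=(u-u')/2\in U$. Also $F(\bar u)\le T$.

For $i\ge3$, let band $i$ contain the subsets with $2^i\le x_S<2^{i+1}$, and let $V_i$ be its total weight. Since $1-t_S\le e^{-x_S}$, inequality (22) implies

$$\sum_{\text{strong}}v_S(1-e_S\bar u(S))<\sum_{i\ge3}V_ie^{-2^i}.\tag{23}$$

Each term on the left is nonnegative, so some $V_i$ is positive. Choose $i$ to maximize $V_ie^{-2^{i-1}}$. This choice does not depend on $u$ or $u'$. Because $\sum_{l\ge3}e^{-2^{l-1}}<1/50$, (23) yields

$$\sum_{S\text{ in band }i}\frac{v_S}{V_i}(1-e_S\bar u(S))\le\frac{e^{-2^{i-1}}}{50}.\tag{24}$$

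Draw $S$ from this band with probability $v_S/V_i$, and use $e_SX_S$ on a fresh task as a vote. The left side of (24) equals the probability of a negative vote under $u$ plus the probability of a positive vote under $u'$. On the success event of stage one, it thus bounds the true probability of a wrong vote.

Return the majority of $n=\lceil L/2^{i-2}\rceil$ votes. Counting ties as errors, its error probability is at most

$$(2/25)^{n/2}e^{-n2^{i-2}}\le\delta/2.$$

Every subset in the band has $N_S>L/2^{i+1}$, so $n\le8N_S$ and $c(S)\le16R/n$. Stage two therefore costs at most $16R$. The total error is at most $\delta$, and the total expected cost is at most $988R$. ∎

### E.3 Proof of Theorem 6(b)

Compactness shows that $\rho_*$ is attained, and Lemma 4 gives the lower bound.

For $0<\rho<\rho_*$, strictly separate $U$ from the closed convex set on which $|u(S)|\le\rho\sqrt{c(S)}$ for all available $S$. The separating vector $v$ vanishes on unavailable subsets and satisfies

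$$\sum_Sv_Su(S)>\rho\sum_S|v_S|\sqrt{c(S)}\qquad(u\in U).$$

The sum on the right is positive. Otherwise $v$ would be supported on free subsets, and a surface attaining $\rho_*$ would make both sides zero. Normalize this sum to one, apply Lemma 3, and let $\rho\uparrow\rho_*$. ∎

### E.4 The leave-one-out examples

The quadratic surface

$$u_0(S)=2\epsilon_0\,|S|\,(|S|-k+1)/k$$

takes values in $[-1,1]$, has gain $\epsilon_0$, and vanishes at sizes $0$ and $k-1$. In the first example, it gives $R=\infty$ whenever $\epsilon\le\epsilon_0$.

Interpolation at sizes $k/2$ and $k-1$ gives

$$\mu=\frac{k^2}{(k-1)(k-2)}\,m_{k-1}-2\epsilon_0\,m_{k/2}.\tag{25}$$

Let $\epsilon_0<\epsilon\le1/8$. If $u(\varnothing)=0$, then $|m_{k/2}|\le1/2$. The first coefficient in (25) is at most two, so $\rho_*\ge\epsilon-\epsilon_0$.

Conversely, mix $u_0$ with the surface $|S|/k$, giving the latter weight $(\epsilon-\epsilon_0)/(1/2-\epsilon_0)$. The mixture has gain $\epsilon$ and shows that $\rho_*\le\frac83(\epsilon-\epsilon_0)\le\frac13$. Theorem 6(b) now proves (13).

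In the second example, a surface that is nonzero on a free subset contributes zero to (12). For every other $u\in U$, equation (25) and $\mu\ge\epsilon_0$ force $m_{k/2}=-1/2$. Hence $u(S)=-1$ at size $k/2$, and the inner minimum in (12) equals one. The surface $u_0$ is of this kind, so $R=1$. ∎
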